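\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calU}{\mathcal U}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
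\newcommand{\bbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\OIErr}{\operatorname{OIErr}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\Est}{\mathsf{Estimate}}

\newcounter{algorithmctr}
\newenvironment{algorithm}[1]{%
  \refstepcounter{algorithmctr}%
  \par\medskip\noindent\textbf{Algorithm \thealgorithmctr. #1}\par\smallskip
  \begin{enumerate}[leftmargin=2.5em,label=\arabic*.]
}{\end{enumerate}\medskip}

\title{Deterministic Outcome Indistinguishability\\ over Large Outcome Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is outcome indistinguishable for a family of $k$ tests if no test, given a context and the prediction made there, can tell the true outcome from one drawn from the prediction. Randomized predictors reach error $\eps$ from $O(\eps^{-2}\log k)$ samples, regardless of the size of the outcome space. For binary outcomes, \citet{noarov2026} showed that deterministic predictors match this rate up to a logarithm. When outcomes are $d$-bit strings, as they are for a generative model, the known deterministic learners need a further factor of $\sqrt d$.

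We show that the true factor is close to $\log d$. Deterministic predictors can require $\Omega(\log d\cdot\eps^{-2}\log k)$ samples, and over an infinite outcome space no sample size suffices even for one test. Conversely, $L^{O(\log L)}\cdot\eps^{-2}\log k$ samples always suffice, where $L=\log(d\eps^{-1}\log k)$. The upper bound comes from a general theorem on sample reuse. The same number of samples suffices to run \emph{any} known deterministic algorithm that makes $k$ adaptive statistical queries on a domain of size $2^d$, although $\Omega(\min\{\sqrt k,\sqrt d\})$ samples are necessary when the queries come from an unknown adversary. Our results are information-theoretic.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

\paragraph{Outcome indistinguishability.}
A predictor assigns to each context a distribution over outcomes. It is \emph{outcome indistinguishable} (OI) if a given family of tests cannot distinguish real outcomes from outcomes sampled from the predictor \citep{dwork2021,dwork2022}. The tests may read the prediction that they are checking. This allows OI to express multicalibration \citep{hebert2018} and to certify omniprediction \citep{gopalan2022,gopalan2023}. It also makes learning circular, since the statistics that a predictor must match depend on the predictor.

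\paragraph{Randomized versus deterministic predictors.}
Online learning breaks this circle at the rate $O(\eps^{-2}\log k)$ for $k$ tests, with no dependence on the number of outcomes \citep{gupta2022,noarov2025}. Its output is randomized: the predictor draws one of many models, and the test sees only the model that was drawn. Each of these models may fail the tests badly, so long as the failures cancel. \citet{collina2026} asked whether such randomness is needed for optimal multicalibration. \citet{noarov2026} showed that it is not, for multicalibration or for any finite family of OI tests, when the prediction is a single number.

\paragraph{Large outcome spaces.}
Suppose instead that an outcome is a text, an image, or another object described by $d$ bits. A deterministic OI predictor is then one generative model that passes tests built from its own probabilities. The construction of \citet{noarov2026} uses a confidence region for the outcome distribution at each frequent context, and such a region has small total variation diameter only after about $2^d$ observations. The alternative is boosting, which takes $O(d/\eps^2)$ adaptive steps. Reusing a sample across these steps by differential privacy costs $\widetilde O(\sqrt d\,\eps^{-3}\log k)$ examples \citep{bassily2016,haghtalab2023}. No black-box method of sample reuse avoids the factor $\sqrt d$, because answering $k$ adversarial statistical queries to constant accuracy takes $\Omega(\min\{\sqrt k,\sqrt d\})$ examples \citep{steinke2015}. Is determinism still free for large outcome spaces? If it is not, is its cost polynomial in $d$?

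\begin{center}
\textit{Both answers are no. Determinism costs a factor of at least $\log d$,\\ and at most a quasi-polynomial in $\log(d\eps^{-1}\log k)$.}
\end{center}

\subsection{Our results}

For $x\ge1$, write
\[
  \ov(x)=\exp\bigl(C(\log\log 16x)^2\bigr),
\]
where $C$ is a universal constant that may differ between statements. This overhead has the form $(\log x)^{O(\log\log x)}$.

\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{Deterministic OI for Every Finite Outcome Space (Theorem~\ref{thm:oi}).}
For any $k$ tests and any finite outcome space $\calY$, a deterministic predictor with OI error at most $\eps$ can be learned from
\[
  \frac{\log 3k}{\eps^2}\cdot\ov\left(\frac{\log(3k)\log(3|\calY|)}{\eps}\right)
\]
samples. The bound does not depend on the context space. It yields deterministic omnipredictors and multicalibrated generative models (Corollaries~\ref{cor:omni} and~\ref{cor:mc}).

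\item \emph{Randomization Is Necessary for the Optimal Rate (Theorem~\ref{thm:lower}).}
When $k\ge\eps^{-16}$, deterministic predictors can require
\[
  \Omega\left(\frac{\log k}{\eps^2}\cdot\log\log|\calY|\right)
\]
samples. Over a countably infinite outcome space, there is a single test for which no distribution-free sample bound exists.

\item \emph{Sample Reuse for Known Algorithms (Theorem~\ref{thm:selection} and Corollary~\ref{cor:sq}).}
Take any deterministic algorithm that makes $k$ adaptive statistical queries on a finite domain $\calZ$. Given its description and
\[
  \frac{\log 3k}{\eps^2}\cdot\ov\left(\frac{\log(3k)\log(3|\calZ|)}{\eps}\right)
\]
samples, we produce a run in which every answer is $\eps$-accurate. Apart from the overhead, this is the cost of $k$ nonadaptive queries. More generally, we can solve $m$ adaptively chosen selection problems over $k$ candidates each, with $m$ entering only through the overhead.
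\end{enumerate}

Two limitations remain. First, when $\log|\calY|\ge\eps^{-1}\log k$, our bounds place the cost of determinism between $L$ and $L^{O(\log L)}$ for $L=\log\log|\calY|$, and we do not close this gap. Second, our learner is not computationally efficient. For binary outcomes, the learner of \citet{noarov2026} is faster and has a smaller overhead.

\subsection{Technical overview}

\paragraph{A one-context obstruction.}
Let the outcome be a uniformly random subset of an unknown random set $\theta\subseteq[d]$. After $\frac12\log_2d$ samples, about $\sqrt d$ elements of $\theta$ have not yet appeared. A test can read off the coordinates that a model declares absent and check whether any of them occurs. A model that declares many coordinates absent includes a hidden element and fails. A model that hedges assigns some event a probability that no $\theta$ produces, and the test can check that event instead. A randomized predictor escapes by mixing errors of opposite signs.

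\paragraph{A first attempt: count transcripts.}
Boosting finds an OI predictor by repeatedly selecting a violated test. A run has a description of $R\approx\eps^{-2}d\log k$ bits, so a union bound over runs costs $R/\eps^2$ samples. We would like to spend a small sample to halve $R$, and then repeat. For a fixed run, a small sample predicts all the answers. The difficulty is that a run guided by these predictions depends on the sample, and can be steered toward queries on which the sample is wrong.

\paragraph{Our solution.}
We show that this steering is limited unless the domain is enormous. The proof has four ingredients.

\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \emph{An information inequality} (Section~\ref{sec:info}). Let $V$ be any $R$-bit message computed from the distribution and the sample. We show that, given some prefix of the sample, $V$ says little about a fresh example. Otherwise, symmetry would provide for every subset of the sample a message that outsiders can partly read and the subset cannot. A sample of $d$-bit examples has too little entropy to hold all of these messages.

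\item \emph{A short list of candidate samples} (Section~\ref{sec:list}). Fix any $e^R$ possible runs. By duality, the inequality lets us learn a distribution over synthetic samples that, for every run simultaneously, gives mass $e^{-R/K}$ to samples accurate on that run. Here $K$ is polylogarithmic.

\item \emph{A cascade} (Sections~\ref{sec:cascade} and~\ref{sec:together}). A learner holding such a distribution needs at most $R/2$ bits of help to complete the run. A second learner supplies the help and needs $R/4$ bits itself, and so on. If each level simply trusted the next, the error would double at every level. We instead let a disagreement update both levels, so that errors add.

\item \emph{Separating the contexts} (Section~\ref{sec:oi}). The cascade handles the contexts seen in a preliminary sample. On the remaining contexts we round a randomized predictor.
\end{enumerate}

\subsection{Additional Related Work}

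\paragraph{Deterministic prediction.}
The closest work is \citet{noarov2026}, whose rounding cells we use in step~(4). \citet{okoroafor2026} obtains deterministic multicalibration with an ERM oracle, and \citet{lu2026} compare deterministic and randomized predictors for calibrated multiaccuracy. For infinite loss classes, the cost of multiclass omniprediction can be exponential in the number of outcomes; see \citet{hu2026} and the preprint \emph{The Sample Complexity of Multi-Class Omniprediction} (arXiv:2612.32399). We count tests, and so isolate the cost of determinism from the cost of a rich test class.

\paragraph{Adaptive data analysis.}
\citet{dwork2015a} initiated the study of sample reuse against an unknown analyst. Upper bounds appear in \citet{bassily2016}, and lower bounds in \citet{hardt2014}, \citet{steinke2015} and \citet{lyu2024}. \citet{gribelyuk2026} revisit the dependence on accuracy. \citet{ngo2026} use the gap between adaptive and nonadaptive queries to certify statistical algorithms. \citet{elder2016} and \citet{nissim2023} study analysts who have no private knowledge of the distribution. In our setting the analyst's entire strategy is known, which is why the lower bounds do not apply.

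\paragraph{Sources of the techniques.}
For a message that does not depend on the sample, Theorem~\ref{thm:fresh} is the chain-rule argument behind pinning lemmas \citep{montanari2008,raghavendra2012}. Lemma~\ref{lem:keys} is an approximate counterpart of storage lower bounds for key distribution \citep{blundo1992,beimel1996}. Its induction is modeled on the bound of \citet{nayak1999} for random access codes. The lists of Section~\ref{sec:list} resemble the probabilistic representations of \citet{beimel2013}. Answering by a median over candidate databases comes from \citet{roth2010}, medians over blocks appear in \citet{feldman2017}, and counting transcripts is from \citet{dwork2015b}. The boosting step is standard \citep{trevisan2009,hardt2010}.

\section{Setting and definitions}\label{sec:setting}

\subsection{Predictors and tests}

Contexts lie in a Borel subset $\calX$ of a Euclidean space, and outcomes lie in a finite set $\calY$. A deterministic predictor is a map $h:\calX\to\Delta(\calY)$. A test is a measurable function $a:\calX\times\Delta(\calY)\times\calY\to[0,1]$, and its \emph{residual} is
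\[
  r_a(x,p,y)=a(x,p,y)-\bbE_{y'\sim p}\,a(x,p,y').
\]

\begin{definition}[OI error]
For a distribution $P$ on $\calX\times\calY$ and a finite family $\calA$ of tests,
\[
  \OIErr_P(h;\calA)=\max_{a\in\calA}\bigl|\bbE_{(X,Y)\sim P}\,r_a(X,h(X),Y)\bigr|.
\]
For a randomized predictor, $h(x)$ is a random element of $\Delta(\calY)$, and the expectation includes this draw.
\end{definition}

The learner knows $\calA$, receives i.i.d.\ samples from $P$, and may use randomness during training. The following baseline is known. Appendix~\ref{app:randomized} recalls its proof.

\begin{proposition}\label{prop:randomized}
For any $k$ tests, $O(\eps^{-2}\log3k)$ samples suffice to learn, with probability at least $0.99$, a randomized predictor with finitely many values and OI error at most $\eps$.
\end{proposition}

\subsection{Selection trees}

Let $\calZ$ be a finite set. We write $p\phi$ for the mean of a function $\phi$ under $p\in\Delta(\calZ)$. For a finite nonempty set $U$ of functions, let $M_p(U)=\max_{\phi\in U}p\phi$. A \emph{block} is an element $b\in\calZ^\ell$. We identify it with its empirical distribution when writing $b\phi$ or $M_b(U)$.

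\begin{definition}[Selection tree]
A selection tree of depth $m$ and width $k$ is a rooted tree with all leaves at depth $m$. Each internal node carries a nonempty set $U$ of at most $k$ functions $\calZ\to[-1,1]$ and has one child for each of them. A path from the root to a leaf is \emph{$\eps$-greedy} for $P$ if at each node it chooses a function $\phi$ with $P\phi\ge M_P(U)-\eps$.
\end{definition}

\subsection{Two facts about information}

Logarithms are natural unless marked. The random variables below are discrete with finite entropy. First, suppose $W_1,\dots,W_N,W'$ are conditionally independent given $E$, and $E'$ is a function of $E$. Then
\begin{equation}\label{eq:subadd}
  I(W_1,\dots,W_N;E\mid W',E')\le\sum_{i=1}^NI(W_i;E\mid W',E'),
\end{equation}
because the entropy of the $W_i$ is subadditive given $(W',E')$ and additive given $(W',E)$.

Second, let $\mu_S$ be the law of $X$ given $S$, and let $A$ be a set determined by $T$. Then
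\begin{equation}\label{eq:set}
  \bbE\left[\one\{X\in A\}\log\frac1{\mu_S(A)}\right]\le I(X;T\mid S)+\log2.
\end{equation}
This follows from data processing, since the relative entropy of $\mathrm{Ber}(u)$ with respect to $\mathrm{Ber}(v)$ is at least $u\log(1/v)-\log2$.

\section{Bounding what a short message says about fresh data}\label{sec:info}

This section proves the inequality on which the upper bound rests. In the statement, $\Theta$ stands for the unknown distribution, $Z$ for the learner's sample, and $F$ for fresh data. The message $V$ may depend on the sample in any way.

\begin{theorem}[Short messages and fresh examples]\label{thm:fresh}
There is a universal constant $C$ with the following property. Let $\calB$ be finite, and let $D\ge\max\{2,\log|\calB|\}$, $K\ge2$, $R\ge1$ and
\[
  n\ge(C\log KD)^{C\log K}.
\]
Let $\Theta$ be finite-valued, and let $Z_1,\dots,Z_n,F_1,F_2,\ldots\in\calB$ be i.i.d.\ given $\Theta$. Let $V$ be finite-valued and conditionally independent of $F$ given $(\Theta,Z)$, with $I(V;\Theta,Z)\le R$. Then some $j\in\{0,\dots,n\}$ satisfies
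\[
  I(V;F_1\mid Z_{\le j})\le R/K.
\]
\end{theorem}

The main step says that a random vector needs very large entropy to support a separate message for every subset of its coordinates. For $E=(E_0,E_1,\dots,E_t)$ and $z\subseteq[t]$, write $E_z=(E_0,(E_i)_{i\in z})$.

\begin{lemma}[One message for every subset]\label{lem:keys}
Let $\kappa>0$ and $M\ge4$, and let $E$ be finite-valued with $H(E\mid E_0)\le M\kappa$. Suppose that for every $z\subseteq[t]$ there is a finite-valued $V_z$, jointly distributed with $E$, such that
\[
  I(V_z;E\mid E_0)\le4\kappa
  \qquad\text{and}\qquad
  I(V_z;E_i\mid E_{z\cap[i-1]})\ge\kappa\quad\text{for all }i\in[t]\setminus z.
\]
Then $t\le\lceil4\log M\rceil^{13}$.
\end{lemma}

\begin{proof}
Measure information in units of $\kappa$. Put $B=\lceil4\log M\rceil\ge6$ and $\beta=B^{-12}$.

Let $\omega$ be a distribution on subsets of $[t]$. An \emph{$\omega$-draw} is a pair $(z,v)$, where $z\sim\omega$ is independent of $E$ and $v$ is drawn from the law of $V_z$ given $E$. For $x>0$, let $W(x,\omega)$ be a list of $\mathrm{Poisson}(x)$ such draws. List lengths are independent of $E$, and all draws are conditionally independent given $E$. For $J\subseteq[t]$, define
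\[
  f(x,\omega\mid J)=I(W(x,\omega);E\mid E_J),
  \qquad
  \Sigma(\omega\mid J)=\int_1^\infty f(x,\omega\mid J)\,\frac{dx}{x^2}.
\]
The function $f$ is nondecreasing in $x$. By the chain rule and \eqref{eq:subadd}, it is at most $\min\{4x,M\}$. Hence
\begin{equation}\label{eq:sigma-upper}
  0\le\Sigma(\omega\mid J)\le4\log(M/4)+4\le B.
\end{equation}

For $J\subseteq[i]$, let $\omega_{i,J}$ be the law of a set $z$ with $z\cap[i]=J$ that omits each index above $i$ independently with probability $\beta$. We prove by downward induction on $i$ that
\begin{equation}\label{eq:sigma-lower}
  \Sigma(\omega_{i,J}\mid J)\ge(t-i)\beta\qquad\text{for all }J\subseteq[i].
\end{equation}
At $i=0$, this and \eqref{eq:sigma-upper} give $t\le B/\beta=B^{13}$. The case $i=t$ is trivial.

Assume \eqref{eq:sigma-lower} for $i$. Fix $J\subseteq[i-1]$, and put $J'=J\cup\{i\}$, $\omega=\omega_{i,J}$ and $\omega'=\omega_{i,J'}$. Thus $\omega_{i-1,J}=\beta\omega+(1-\beta)\omega'$. Define
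\[
  a(x)=I(W(x,\omega);E_i\mid E_J),\qquad b(x)=f(x,\omega\mid J'),\qquad c(x)=f(x,\omega'\mid J').
\]
The chain rule gives $f(x,\omega\mid J)=a(x)+b(x)$. Every $z$ in the support of $\omega$ omits $i$ and satisfies $z\cap[i-1]=J$. A nonempty list therefore has information at least $1$ about $E_i$ given $E_J$, and
\begin{equation}\label{eq:a-small}
  a(x)\ge1-e^{-x}\ge x/2\qquad(0<x\le1).
\end{equation}

By Poisson splitting, $W(x,\omega_{i-1,J})$ is a random interleaving of lists $W=W(\beta x,\omega)$ and $W'=W((1-\beta)x,\omega')$. Therefore
\[
  f(x,\omega_{i-1,J}\mid J)
  =I(W,W';E_i\mid E_J)+I(W';E\mid E_{J'})+I(W;E\mid W',E_{J'}).
\]
The first term is at least $a(\beta x)$, and the second equals $c((1-\beta)x)$. For the third, concatenate $B/\beta$ conditionally independent copies of $W$ into a list $\widetilde W=W(Bx,\omega)$. By \eqref{eq:subadd},
\[
  \frac B\beta\,I(W;E\mid W',E_{J'})
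  \ge I(\widetilde W;E\mid W',E_{J'})
  \ge I(\widetilde W;E\mid E_{J'})-I(W';E\mid E_{J'})
  \ge b(Bx)-c(x).
\]
Now integrate against $dx/x^2$ over $[1,\infty)$ and change variables:
\[
  \Sigma(\omega_{i-1,J}\mid J)
  \ge\beta\int_\beta^\infty a(y)\frac{dy}{y^2}
  +(1-\beta)\int_{1-\beta}^\infty c(y)\frac{dy}{y^2}
  +\beta\int_B^\infty b(y)\frac{dy}{y^2}
  -\frac\beta B\Sigma(\omega'\mid J').
\]
Move each lower limit to $1$, using \eqref{eq:a-small}, $c\ge0$ and $b(y)\le4y$. Together with \eqref{eq:sigma-upper}, this gives
\[
  \Sigma(\omega_{i-1,J}\mid J)
  \ge\beta\,\Sigma(\omega\mid J)+(1-\beta)\,\Sigma(\omega'\mid J')
  +\beta\left(\frac12\log\frac1\beta-4\log B-1\right).
\]
The expression in parentheses is $2\log B-1\ge1$, which completes the induction.
\end{proof}

We apply the lemma repeatedly. Each application halves the information in the message and shortens the part of the sample under consideration by a polylogarithmic factor.

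\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
For a large universal constant $C_1$, set
\[
  q=\lceil\log_2K\rceil,\quad t=\lceil C_1\log KD\rceil^{27},\quad g=4(t+1),\quad n_0=g^q,\quad M=4Kn_0D.
\]
Since $\log M=O(\log(KD)\log t)$, we have $\lceil4\log M\rceil\le(C_1\log KD)^2$, and so $t>\lceil4\log M\rceil^{13}$. Also $n_0\le n$ when $C$ is large enough. For $j+s\le n_0$, let
\[
  T(j,s)=I(V;Z_{j+1},\dots,Z_{j+s},F_{\le s}\mid Z_{\le j}).
\]
By data processing, $T(0,n_0)\le R$.

\emph{Claim.} If $\kappa\ge1/(4K)$ and $T(j,gs)\le4\kappa$, then $T(j',s)\le2\kappa$ for some $j'$.

Split $Z_{j+1},\dots,Z_{j+gs}$ into four consecutive quarters. By the chain rule, one quarter, starting after index $j_0$, satisfies
\begin{equation}\label{eq:quarter}
  I(V;Z_{j_0+1},\dots,Z_{j_0+(t+1)s}\mid Z_{\le j_0})\le\kappa.
\end{equation}
Put $E_0=Z_{\le j_0+s}$, and split the rest of this quarter into consecutive groups $O_1,\dots,O_t$ of size $s$. Suppose, for a contradiction, that
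\begin{equation}\label{eq:all-prefixes}
  I(V;F_{\le s}\mid E_0,O_1,\dots,O_u)\ge\kappa\qquad\text{for all }u\in\{0,\dots,t-1\}.
\end{equation}
For $z\subseteq[t]$, form $E_1,\dots,E_t$ as follows. Place $O_1,\dots,O_{|z|}$ in the positions of $z$, in increasing order. Place disjoint groups of $s$ variables from $F_{\le ts}$ in the other positions. By exchangeability, the law of $E$ does not depend on $z$. Give $(E,V_z)$ the joint law of $(E,V)$ in this arrangement.

Then $H(E\mid E_0)\le n_0D\le M\kappa$, and the chain rule gives $I(V_z;E\mid E_0)\le T(j,gs)\le4\kappa$. For $i\notin z$, the quantity $I(V_z;E_i\mid E_{z\cap[i-1]})$ equals the left side of \eqref{eq:all-prefixes} at $u=|z\cap[i-1]|$, because permuting the $F$'s preserves their joint law with $(V,Z)$. This contradicts Lemma~\ref{lem:keys}.

Thus \eqref{eq:all-prefixes} fails for some $u$. For $j'=j_0+us$, this failure and \eqref{eq:quarter} give
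\[
  T(j',s)=I(V;Z_{j'+1},\dots,Z_{j'+s}\mid Z_{\le j'})+I(V;F_{\le s}\mid Z_{\le j'+s})\le2\kappa,
\]
proving the claim.

Apply the claim with $4\kappa=R,R/2,\dots,R/2^{q-1}$. Each of these values exceeds $1/K$. We obtain $j$ with $I(V;F_1\mid Z_{\le j})\le T(j,1)\le R/K$.
\end{proof}

\section{Learning a short list of candidate samples}\label{sec:list}

We now turn Theorem~\ref{thm:fresh} into a learning guarantee. Let $\calB=\calZ^\ell$. Let $\{\dist_w:w\in\calW\}$ be a family of at most $e^R$ pseudometrics on $\Delta(\calZ)$, where $R\ge1$. Later, $w$ will describe a possible run of an algorithm, and $\dist_w$ will measure disagreement on the queries of that run. Define
\[
  G_w^\rho(P)=\{b\in\calB:\dist_w(b,P)\le\rho\}.
\]
Throughout the section, we assume that a fresh block is accurate on any fixed run with probability at least one half:
\begin{equation}\label{eq:fresh-block}
  P^\ell\bigl(G_w^1(P)\bigr)\ge1/2\qquad\text{for all }P\in\Delta(\calZ),\ w\in\calW.
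\end{equation}
Call $\mu\in\Delta(\calB)$ a \emph{$(\rho,\Gamma)$-list} for $P$ if $\mu(G_w^\rho(P))\ge e^{-\Gamma}$ for every $w\in\calW$.

\begin{theorem}[Learning a list]\label{thm:list}
Let $L$ be a sufficiently large integer, and suppose $\log|\calB|\le2^L$ and $R\ge L^{12}$. There is a learner that, for every $P$, uses $L^{O(\log L)}$ independent blocks from $P^\ell$ and outputs a $(5L,R/L^8)$-list for $P$ with probability at least $1-1/(200L)$.
\end{theorem}

We give two ways to shorten a list. The first adds only a constant to the radius, but cannot bring $\Gamma$ below $R$. The second can, at the price of doubling the radius.

\begin{lemma}[Shortening a list]\label{lem:shorten}
Fix $\mu\in\Delta(\calB)$, $\rho\ge1$ and $\Gamma\ge0$, and let $n,K$ be as in Theorem~\ref{thm:fresh}. For each of the choices
\[
  \text{\rm(A)}\ \ \rho'=\rho+2,\ \ \Gamma'=2R+\frac{2(R+\Gamma)}K+3;
  \qquad
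  \text{\rm(B)}\ \ \rho'=2\rho+1,\ \ \Gamma'=\frac{2(R+\Gamma)}K+3,
\]
there is a map $S\mapsto\mu'_S$ from $\calB^n$ to $\Delta(\calB)$ such that, whenever $\mu$ is a $(\rho,\Gamma)$-list for $P$,
\[
  \bbE_{S\sim(P^\ell)^n}\ \max_{w\in\calW}\ \log\frac1{\mu'_S(G_w^{\rho'}(P))}\le\Gamma'.
\]
\end{lemma}

\begin{proof}
Restrict attention to maps with $\mu'_S(b)\ge1/(2|\calB|)$ for all $S$ and $b$. These form a compact convex set. An adversary chooses $\Theta=(P,w(\cdot))$, where $\mu$ is a $(\rho,\Gamma)$-list for $P$ and $w(\cdot)$ maps $\calB^n$ to $\calW$. Its payoff $\bbE_S\log\bigl(1/\mu'_S(G_{w(S)}^{\rho'}(P))\bigr)$ is continuous and convex in the learner's map. By the minimax theorem \citep{sion1958}, it suffices to achieve expected payoff $\Gamma'$ against each finitely supported prior on $\Theta$.

Draw $\Theta$ from such a prior, and then draw $S$. Put $W=w(S)$ and $G=G_W^{\rho'}(P)$. Draw $b$ from $\mu$ conditioned on $G_W^\rho(P)$, and let $V=(W,b)$. Given $(\Theta,S)$, the relative entropy of the law of $V$ with respect to $\mathrm{Unif}(\calW)\times\mu$ is at most $R+\Gamma$. Hence $I(V;\Theta,S)\le R+\Gamma$. Let $F$ be a fresh block from $P^\ell$. Theorem~\ref{thm:fresh} gives a prefix $S'$ of $S$, whose length depends only on the prior, with
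\[
  I(V;F\mid S')\le\iota:=(R+\Gamma)/K.
\]

We apply \eqref{eq:set}, conditioning on $S'$, with the following choices.
\begin{itemize}[leftmargin=2em]
\item For (A), take $X=b$, $T=(W,F)$ and $A=\{b':\dist_W(b',F)\le\rho+1\}$. Then $I(X;T\mid S')\le H(W)+I(b;F\mid W,S')\le R+\iota$.
\item For (B), take $X=F$, $T=(W,b)$ and $A=\{b':\dist_W(b',b)\le\rho+1\}$. Then $I(X;T\mid S')\le\iota$.
\end{itemize}
Let $\bar\mu$ be the law of $X$ given $S'$. In both cases, the triangle inequality gives $X\in A\subseteq G$ whenever $F\in G_W^1(P)$. By \eqref{eq:fresh-block}, this event has probability at least $1/2$ given $(\Theta,S)$. Since $(\Theta,S)$ determines $\bar\mu$ and $G$,
\[
  \bbE\log\frac1{\bar\mu(G)}
  \le2\,\bbE\left[\one\{X\in A\}\log\frac1{\bar\mu(A)}\right]
  \le2I(X;T\mid S')+2\log2.
\]
Let $\mu'_S$ be the average of $\bar\mu$ and the uniform distribution. This adds at most $\log2$, so the expected payoff is at most $\Gamma'$.
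\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Take $D=2^L$, $K=L^{13}$ and $\delta=1/(400L^2)$. Each application of Lemma~\ref{lem:shorten} uses $L^{O(\log L)}$ new blocks. By Markov's inequality, it turns a $(\rho,\Gamma)$-list into a $(\rho',\Gamma'/\delta)$-list except with probability $\delta$.

The uniform distribution is a $(1,2^L)$-list, since \eqref{eq:fresh-block} makes every $G_w^1(P)$ nonempty. For large $L$, choice (A) satisfies $\Gamma'/\delta\le\Gamma/2+3R/\delta$. Applying it $L$ times yields a $(2L+1,\,1+6R/\delta)$-list. One application of (B) then gives radius $4L+3\le5L$ and second parameter at most
\[
  \frac{16R}{K\delta^2}+\frac3\delta=O\left(\frac R{L^9}+L^2\right)\le\frac R{L^8}.
\]
The total failure probability is at most $(L+1)\delta\le1/(200L)$.
\end{proof}

\section{Building a cascade of learners}\label{sec:cascade}

This section describes how $L$ lists cooperate to follow a selection tree. Fix a tree of depth $m\ge1$ and width $k$, and fix $\eps\in(0,1)$. For a sufficiently large universal constant $C_0$, set
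\[
  L=\left\lceil C_0\log\frac{2m\log(3k)\log(3|\calZ|)}\eps\right\rceil,\qquad
  \ell=\left\lceil\frac{L^{11}\log3k}{\eps^2}\right\rceil,\qquad
  \eta=\frac1{2L},\qquad R_j=2^{L-j}L^{12}.
\]
Then $L$ exceeds any required constant, and
\begin{equation}\label{eq:params}
  m\log3k\le2^L,\qquad\ell\log|\calZ|\le2^L,\qquad1+\log(3\sqrt\ell)\le L.
\end{equation}
A set $U$ of functions is \emph{small} if $\log|U|\le L^4$. Its \emph{tolerance} is
\[
  \alpha(U)=20L\sqrt{\max\{\log|U|,L^4\}/\ell}.
\]
A block $b$ is \emph{accurate on $U$} if $|b\phi-P\phi|\le\alpha(U)$ for every $\phi\in U$.

The cascade has levels $1,\dots,L$, and level $j$ is given a distribution $\mu_j$ on blocks. It keeps two working copies, $\pi_j$ for estimation and $\nu_j$ for search. Both start at $\mu_j$ and persist from one node to the next. All ties are broken by fixed rules.

\begin{algorithm}{$\Est_j(U)$}\label{alg:estimate}
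\item Write $\alpha=\alpha(U)$. A \emph{conflict} consists of a level $i$ with $j\le i<L$, one of the two functions $s(b)=\pm M_b(U)$, and a threshold $\theta\in\alpha\mathbb Z$, such that
\[
  \pi_{i+1}\{s\ge\theta+\alpha\}\ge\pi_i\{s\ge\theta-\alpha\}+\eta.
\]
\item While a conflict exists, take one with the least $i$, breaking ties by a fixed order on $(s,\theta)$. Multiply $\pi_i$ by $e^\eta$ on $\{s\ge\theta-\alpha\}$. If $i+1<L$, also multiply $\pi_{i+1}$ by $e^{-\eta/2}$ on $\{s\ge\theta+\alpha\}$. Renormalize.
\item Return the least median of $M_b(U)$ under $b\sim\pi_j$.
\end{algorithm}

Selection is harder than estimation, because naming a member of $U$ takes $\log|U|$ bits. A level pays this cost only when it will learn a comparable amount from the answer. Otherwise it replaces $U$ by a much smaller shortlist. Put $\sigma_j=16L(L-j+1)$.

\begin{algorithm}{One round of selection}\label{alg:round}
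\item Let $U_0$ be the set at the current node. For $j=1,2,\dots$, level $j$ receives $U=U_{j-1}$ and takes the first applicable step below.
\begin{enumerate}[leftmargin=1.8em,label=(\alph*)]
\item If $j=L$, choose $\phi^\star\in U$ maximizing the least median of $b\phi$ under $\mu_L$. Go to step~2.
\item If $U$ is small, call $\Est_j(\{\phi\})$ for each $\phi\in U$. Choose the function $\phi^\star$ with the largest estimate. Go to step~2.
\item Build a shortlist $B\subseteq U$. Start with one element, and repeatedly add any $\phi\in U$ for which the set
\[
  A_\phi=\{b:b\phi>M_b(B)+\alpha(U)\}
\]
has $\nu_j(A_\phi)>|U|^{-1/(32L^2)}$. When none remains, check whether
\[
  \Est_{j+1}(U)-\Est_{j+1}(B)>(\sigma_{j+1}+4L+3)\,\alpha(U).
\]
If so, \emph{pass}: set $U_j=U$. Otherwise \emph{shrink}: set $U_j=B$.
\end{enumerate}
\item Each level $j$ that passed conditions $\nu_j$ on its set $A_{\phi^\star}$. Move to the child indexed by $\phi^\star$.
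\end{algorithm}

\subsection{What each level sees}

A set is \emph{shown} to level $j$ if it is the set $U_0$ of some round, or the argument of a call $\Est_i$ with $i\le j$. In particular, every set that a level receives has been shown to it.

\emph{Record $j$} is a bit string listing, in order, what the levels below $j$ learn from level $j$. Each entry has a two-bit tag and is of one of three types. The first two occur only for $j\ge2$.
\begin{enumerate}[leftmargin=2.5em,label=(\roman*)]
\item A conflict between levels $j-1$ and $j$. The entry gives the call, the sign in $s$, and $\theta$. A call is named by its round, its starting level, and its position among the at most $e^{L^4}+2$ calls with that round and starting level. A conflict forces $|\theta|\le1$, which leaves at most $3\sqrt\ell$ thresholds. By \eqref{eq:params}, the entry takes at most $2L^4$ bits.
\item A decision by level $j-1$ to pass or shrink. This takes three bits.
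\item At the end of a round that reached level $j$, the index of $\phi^\star$ in $U_{j-1}$.
\end{enumerate}
The entries of types (ii) and (iii) from one round take at most $6(1+\log|U_{j-1}|)$ bits together.

\begin{lemma}[A record determines the shown sets]\label{lem:replay}
Fix $\mu_1,\dots,\mu_{j-1}$. Every bit string $w$ determines a collection $\calU_j(w)$ of at most $e^{2L^4}$ sets with the following property. For any $\mu_j,\dots,\mu_L$, whenever record $j$ equals $w$, every set shown to level $j$ so far belongs to $\calU_j(w)$.
\end{lemma}

\begin{proof}
Simulate the levels below $j$, reading $w$ in order. Within a call, resolve conflicts among these levels directly. When none remains, apply the next entry of $w$ if it is a conflict for this call, and continue. Otherwise end the call. This follows the true order of updates, since lower conflicts have priority and conflicts with $i\ge j$ change no lower level. Read entries of types (ii) and (iii) when they are needed, and stop if an entry is missing or cannot be applied.

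Every set shown to level $j$ is a set $U_i$ with $i<j$, a singleton from such a set, or a shortlist built below level $j$. The simulation therefore generates all of them. Let $\calU_j(w)$ consist of the sets that it generates. There are at most $m(1+2L+e^{L^4})\le e^{2L^4}$ of these.
\end{proof}

\subsection{Accuracy and communication}

At any moment, let $G_j$ be the set of blocks accurate on every set shown to level $j$ so far. Call the moment \emph{good} if
\begin{equation}\label{eq:good}
  \mu_j(G_j)\ge\exp(-R_j/L^8)\quad\text{for all }j<L,
  \qquad\text{and}\qquad
  \mu_L(G_L)>1-\eta.
\end{equation}
The next two lemmas describe the entire history up to a good moment. In their proofs, $G_j$ is held at its value at that moment.

\begin{lemma}[Estimation]\label{lem:estimate}
At a good moment, every completed call $\Est_j(U)$ has returned a value within $2L\alpha(U)$ of $M_P(U)$. For each $j\ge2$, at most $16R_j/L^5$ conflicts between levels $j-1$ and $j$ have been resolved.
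\end{lemma}

\begin{proof}
Fix a call and a function $s$, and let $s^\star=\pm M_P(U)$ be its true value. For each level $i$ involved in the call, every $b\in G_i$ has $|s(b)-s^\star|\le\alpha$.

Let $\theta_0$ be the largest multiple of $\alpha$ not exceeding $s^\star-\alpha$. Since $\pi_L=\mu_L$ always, $\pi_L\{s\ge\theta_0\}>1-\eta$. When the call ends there is no conflict, so $\pi_i\{s\ge\theta-2\alpha\}>\pi_{i+1}\{s\ge\theta\}-\eta$ for all $\theta\in\alpha\mathbb Z$ and $j\le i<L$. Chaining these inequalities gives
\[
  \pi_j\{s\ge s^\star-2L\alpha\}\ge\pi_j\{s\ge\theta_0-2(L-j)\alpha\}>1-L\eta=1/2.
\]
Using both signs proves the first claim.

For the second claim, consider the nonnegative potential
\[
  \Phi=\sum_{i<L}2^i\log\frac1{\pi_i(G_i)}.
\]
Take a conflict $(i,s,\theta)$. Put $H^\pm=\{s\ge\theta\pm\alpha\}$ and $\chi=\one\{s^\star\ge\theta\}$. On $G_i\cup G_{i+1}$ we have $\one_{H^+}\le\chi\le\one_{H^-}$. By Hoeffding's lemma, the update increases $\log\pi_i(G_i)$ by at least
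\begin{equation}\label{eq:lower-update}
  \eta\chi-\eta\,\pi_i(H^-)-\eta^2/8.
\end{equation}
If $i+1<L$, it also increases $2\log\pi_{i+1}(G_{i+1})$ by at least $-\eta\chi+\eta\,\pi_{i+1}(H^+)-\eta^2/16$. The terms in $\chi$ cancel, and the two increases sum to at least $\eta^2/2$. If $i+1=L$, then $\mu_L(H^+)\ge\eta$, so $H^+$ meets $G_L$ and $\chi=1$. Since $\pi_i(H^-)\le1-\eta$, the quantity \eqref{eq:lower-update} alone is at least $\eta^2/2$.

In either case $\Phi$ falls by at least $2^i\eta^2/2$. The product $2^iR_i$ does not depend on $i$, so \eqref{eq:good} bounds the initial value of $\Phi$ by $2^jR_j/L^7$. The number of conflicts with $i=j-1$ is thus at most $4R_j/(\eta^2L^7)=16R_j/L^5$.
\end{proof}

\begin{lemma}[Search]\label{lem:search}
At a good moment, every completed round has chosen $\phi^\star$ with $P\phi^\star\ge M_P(U_0)-\eps$, and no conditioning event has had mass zero. For every $j$, record $j$ has fewer than $R_j$ bits.
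\end{lemma}

\begin{proof}
We first bound the size of a shortlist $B\subseteq U$. Each addition raises $\bbE_{b\sim\nu_j}M_b(B)\in[-1,1]$ by at least $\alpha(U)|U|^{-1/(32L^2)}$. Hence $|B|\le3\sqrt\ell\,|U|^{1/(32L^2)}$. Since $U$ is not small, \eqref{eq:params} gives
\begin{equation}\label{eq:shortlist}
  1+\log|B|\le\frac{\log|U|}{16L^2}.
\end{equation}
In particular, either $B$ is small or $\alpha(B)\le\alpha(U)/(4L)$.

Fix a completed round. We show by downward induction that, if level $j$ received $U$, then
\begin{equation}\label{eq:loss}
  M_P(U)-P\phi^\star\le\sigma_j\,\alpha(U).
\end{equation}
Write $\alpha=\alpha(U)$. In step (a) the left side is at most $2\alpha$, by \eqref{eq:good}. In step (b) it is at most $4L\alpha$, by Lemma~\ref{lem:estimate}. If level $j$ passed, the bound follows from the one for level $j+1$. If it shrank, Lemma~\ref{lem:estimate} gives
\[
  M_P(U)-M_P(B)\le(\sigma_{j+1}+8L+3)\alpha.
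\]
Moreover $M_P(B)-P\phi^\star\le4L\alpha$. For small $B$ this is the bound for steps (a) and (b). Otherwise it follows from $\sigma_{j+1}\alpha(B)\le16L^2\alpha/(4L)$. The total is at most $(\sigma_{j+1}+12L+3)\alpha\le\sigma_j\alpha$, proving \eqref{eq:loss}. At $j=1$ we obtain
\[
  M_P(U_0)-P\phi^\star\le320L^5\sqrt{\log(3k)/\ell}\le\eps.
\]

Next, suppose level $j$ passed. Then $M_P(U)-M_P(B)>(\sigma_{j+1}+3)\alpha$, so \eqref{eq:loss} for level $j+1$ gives $P\phi^\star>M_P(B)+3\alpha$. Every block accurate on $U$ therefore lies in $A_{\phi^\star}$. Thus every event on which $\nu_j$ is conditioned contains $G_j$ and has positive mass. By the construction of $B$, that mass is at most $|U|^{-1/(32L^2)}$. The product of these masses is at least $\mu_j(G_j)$, so
\begin{equation}\label{eq:passes}
  \sum_{\text{passes at level }j}\log|U_{j-1}|\le32L^2\log\frac1{\mu_j(G_j)}\le\frac{32R_j}{L^6}.
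\end{equation}

Let $N_j$ be the sum of $1+\log|U_{j-1}|$ over completed rounds that reached level $j$. By \eqref{eq:params}, $N_1\le R_1/100$. By \eqref{eq:shortlist} and \eqref{eq:passes},
\[
  N_{j+1}\le\frac{N_j}{16L^2}+\frac{64R_j}{L^6}.
\]
Hence $N_j\le R_j/100$ for every $j$. An unfinished round contributes at most one entry of type (ii) to each record. By Lemma~\ref{lem:estimate}, the length of record $j$ is at most
\[
  6N_j+3+2L^4\cdot16R_j/L^5<R_j.\qedhere
\]
\end{proof}

\section{Putting the learner together}\label{sec:together}

It remains to choose the distributions $\mu_j$. We learn them from the bottom up, preparing each level for every short record that it might produce.

Given $\mu_1,\dots,\mu_{j-1}$, let $\calW_j$ be the set of strings of at most $R_j$ bits, so that $|\calW_j|\le e^{R_j}$. For $w\in\calW_j$, define
\[
  \dist_w(p,p')=\max_{U\in\calU_j(w)}\ \max_{\phi\in U}\ \frac{5L\,|p\phi-p'\phi|}{\alpha(U)}.
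\]
Then $G_w^{5L}(P)$ is the set of blocks accurate on every member of $\calU_j(w)$. By Hoeffding's inequality, for every $P$,
\begin{equation}\label{eq:hoeffding}
  1-P^\ell\bigl(G_w^1(P)\bigr)\le\sum_{U\in\calU_j(w)}2|U|\,e^{-8\max\{\log|U|,L^4\}}\le2e^{-5L^4}\le\eta/2.
\end{equation}
In particular, \eqref{eq:fresh-block} holds.

\begin{algorithm}{Learn the lists and follow the tree}\label{alg:main}
\item \textbf{Input:} a selection tree, an accuracy $\eps$, and i.i.d.\ samples from $P$.
\item For $j=1,\dots,L-1$, obtain $\mu_j$ by applying Theorem~\ref{thm:list} to $\calW_j$ with $R=R_j$, using new blocks each time.
\item Let $\mu_L$ be the empirical distribution of $16L^{14}$ new blocks.
\item Run Algorithm~\ref{alg:round} for $m$ rounds. Abort if some record $j$ exceeds $R_j$ bits, or if a conditioning event has mass zero.
\item \textbf{Output:} the path that was followed.
\end{algorithm}

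\begin{theorem}[Adaptive selection]\label{thm:selection}
For every selection tree of depth $m$ and width $k$ over $\calZ$, every $\eps\in(0,1)$ and every $P\in\Delta(\calZ)$, Algorithm~\ref{alg:main} uses at most
\[
  \frac{\log3k}{\eps^2}\cdot\ov\left(\frac{m\log(3k)\log(3|\calZ|)}\eps\right)
\]
samples and outputs an $\eps$-greedy path with probability at least $0.99$.
\end{theorem}

\begin{proof}
The algorithm uses $L^{O(\log L)}$ blocks of size $\ell$, which gives the sample bound.

The pseudometrics for level $j$ depend only on the samples of the lower levels. By Theorem~\ref{thm:list}, except with probability $1/200$, each $\mu_j$ with $j<L$ is a $(5L,R_j/L^8)$-list for $P$. By \eqref{eq:hoeffding} and Hoeffding's inequality, $\mu_L(G_w^1(P))>1-\eta$ for all $w\in\calW_L$, except with probability
\[
  e^{R_L}\exp(-16L^{14}\eta^2/2)=e^{-L^{12}}.
\]
Assume both events. By Lemma~\ref{lem:replay}, a moment is then good whenever each record $j$ has at most $R_j$ bits.

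Suppose some record exceeds its limit, and consider the first step at which this happens. The step resolves a conflict, makes a decision, or ends a round. The moment before it is good. Such a step shows no new set, so the moment after it is also good. This contradicts Lemma~\ref{lem:search}. Hence every moment is good, and Lemma~\ref{lem:search} shows that the algorithm does not abort and follows an $\eps$-greedy path. It terminates because every conflict lengthens a record.
\end{proof}

Boosting removes the dependence on depth and gives the form that we need for OI.

\begin{theorem}[A distribution that passes its own tests]\label{thm:self}
For each $p\in\Delta(\calZ)$, let $Q(p)$ be a known nonempty set of at most $k$ functions $\calZ\to[0,1]$. For every $\eps\in(0,1)$ there is a learner that, given
\[
  \frac{\log3k}{\eps^2}\cdot\ov\left(\frac{\log(3k)\log(3|\calZ|)}\eps\right)
\]
samples from any $P$, outputs with probability at least $0.98$ a distribution $p$ such that
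\[
  |pq-Pq|\le\eps\qquad\text{for all }q\in Q(p).
\]
\end{theorem}

\begin{proof}
Build a selection tree of depth $m=\lceil32\eps^{-2}\log(3|\calZ|)\rceil$ whose nodes are labeled by distributions. The root is uniform. A node labeled $p$ carries the functions $\pm(q-pq)$ for $q\in Q(p)$, and its child for $\phi$ is labeled by the distribution proportional to $p\,e^{\eps\phi/4}$.

Use Theorem~\ref{thm:selection} to find an $\eps/4$-greedy path, with labels $p_t$ and choices $\phi_t$. Since $p_t\phi_t=0$, Hoeffding's lemma gives
\[
  \mathrm{KL}(P\|p_{t+1})\le\mathrm{KL}(P\|p_t)-\frac\eps4P\phi_t+\frac{\eps^2}{32}.
\]
As $\mathrm{KL}(P\|p_1)\le\log|\calZ|$, some $t\le m$ has $P\phi_t\le\eps/4$. By greediness, $\max_{q\in Q(p_t)}|p_tq-Pq|\le\eps/2$. A new sample of size $O(\eps^{-2}\log3mk)$ estimates this maximum within $\eps/4$ for all $t\le m$, with probability $0.99$. Output the $p_t$ with the least estimate. The factors involving $m$ are absorbed by the constant in $\ov$.
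\end{proof}

\begin{corollary}[Running a statistical query algorithm]\label{cor:sq}
Fix a deterministic algorithm that adaptively requests the means of at most $k$ functions $\calZ\to[0,1]$. With the sample size of Theorem~\ref{thm:self}, one can produce, with probability at least $0.98$, a complete run in which every answer is within $\eps$ of its mean under $P$.
\end{corollary}

\begin{proof}
Let $Q(p)$ be the set of queries made when each query $q$ is answered by $pq$. Apply Theorem~\ref{thm:self} and run the algorithm on the resulting $p$.
\end{proof}

\section{Outcome indistinguishability and omniprediction}\label{sec:oi}

\subsection{Finite OI test families}

For finite $\calX$, we can apply Theorem~\ref{thm:self} directly with $\calZ=\calX\times\calY$. This even permits tests that depend on the entire predictor. For the tests of Section~\ref{sec:setting}, the rounding cells of \citet{noarov2026} remove all dependence on $\calX$.

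\begin{theorem}[Deterministic outcome indistinguishability]\label{thm:oi}
Let $\calA$ be a family of at most $k$ tests, and let $\eps\in(0,1)$. There is a learner that, given
\[
  \frac{\log3k}{\eps^2}\cdot\ov\left(\frac{\log(3k)\log(3|\calY|)}\eps\right)
\]
samples from any distribution $P$ on $\calX\times\calY$, outputs a deterministic predictor $h$ with $\OIErr_P(h;\calA)\le\eps$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Draw $N=\lceil C\eps^{-2}\log3k\rceil$ contexts, and let $O$ be the set of observed values. We define $h$ separately on and off $O$, using new samples for each part.

\emph{Observed contexts.} Let $\calZ=(O\times\calY)\cup\{\bot\}$, and map every example with context outside $O$ to $\bot$. For $p\in\Delta(\calZ)$ and $x\in O$, let $h_p(x)$ be the conditional distribution of the outcome given $x$, or the uniform distribution if $x$ has mass zero. Let $Q(p)$ contain, for each $a\in\calA$, the function
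\[
  q_a(x,y)=\tfrac12+\tfrac12\,r_a(x,h_p(x),y),\qquad q_a(\bot)=\tfrac12.
\]
Then $pq_a=1/2$. Apply Theorem~\ref{thm:self} at accuracy $\eps/4$, and set $h=h_p$ on $O$. With probability at least $0.98$,
\[
  \bigl|\bbE[\one\{X\in O\}\,r_a(X,h(X),Y)]\bigr|\le\eps/2\qquad\text{for all }a\in\calA.
\]
Since $|\calZ|\le N|\calY|+1$, the number of samples is within the stated bound.

\emph{Unobserved contexts.} Apply Proposition~\ref{prop:randomized} at accuracy $\eps/4$ to the tests $\one\{x\notin O\}\,a$. Sort $O$ lexicographically, and partition $\calX\setminus O$ into the resulting open gaps. Two fresh contexts can share a gap only if they are adjacent among all $N+2$ contexts, with ties ordered at random. By exchangeability this has probability $2/(N+2)$. Markov's inequality shows that, with probability at least $0.99$, the squared masses of the gaps sum to at most $200/N$.

Give each gap an independent uniform seed. At each context in the gap, use that seed to draw $h(x)$ from the randomized predictor by inverse-CDF sampling. For a fixed test, the contributions of the gaps are independent. They have the same means as under the randomized predictor, and each is bounded in absolute value by the mass of its gap. By Hoeffding's inequality, rounding changes some test by more than $\eps/4$ with probability at most $2k\exp(-\eps^2N/6400)\le0.01$.

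The two parts contribute at most $\eps/2$ each, and the failure probabilities sum to $0.05$.
\end{proof}

\subsection{Omniprediction and multicalibration}

Let $\calL$ be a finite family of losses $\xi(u,y)\in[0,1]$, where $u$ is an action. Fix for each loss an action $u_\xi(p)$ minimizing $\bbE_{y\sim p}\xi(u,y)$. Let $\calH$ be a finite family of maps from contexts to actions.

\begin{corollary}[Deterministic omniprediction]\label{cor:omni}
With the sample bound of Theorem~\ref{thm:oi} for $k=|\calL|(|\calH|+1)$, one can learn a deterministic $h$ that, with probability at least $0.9$, satisfies
\[
  \bbE\,\xi(u_\xi(h(X)),Y)\le\min_{f\in\calH}\bbE\,\xi(f(X),Y)+\eps\qquad\text{for all }\xi\in\calL.
\]
\end{corollary}

\begin{proof}
Following \citet{gopalan2023}, use the tests $\xi(u_\xi(p),y)$ and $\xi(f(x),y)$ at accuracy $\eps/2$. If $Y$ were drawn from $h(X)$, the inequality would hold with no error. Passing to the true outcome changes each side by at most $\eps/2$.
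\end{proof}

A generative model also implies a forecast for every statistic $\psi:\calY\to[0,1]$. Let $v_\psi(p)$ be $p\psi$ rounded down to a multiple of $\eps/2$.

\begin{corollary}[Multicalibrated generative models]\label{cor:mc}
Let $\calG\subseteq[0,1]^\calX$ and $\Psi\subseteq[0,1]^\calY$ be finite. With the sample bound of Theorem~\ref{thm:oi} for $\log k=O(1/\eps+\log|\calG|+\log|\Psi|)$, one can learn a deterministic $h$ that, with probability at least $0.9$, satisfies
\[
  \sum_v\Bigl|\bbE\bigl[g(X)\one\{v_\psi(h(X))=v\}(\psi(Y)-v)\bigr]\Bigr|\le\eps\qquad\text{for all }g\in\calG,\ \psi\in\Psi.
\]
\end{corollary}

\begin{proof}
Use the tests $\frac12+\frac12g(x)\sigma(v_\psi(p))\psi(y)$ at accuracy $\eps/4$, where $\sigma$ ranges over all sign patterns on the grid. They bound the displayed sum by $\eps/2$ when $\psi(Y)-v$ is replaced by $\psi(Y)-h(X)\psi$. Rounding contributes at most another $\eps/2$.
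\end{proof}

\section{A lower bound for deterministic predictors}\label{sec:lower}

We finish by showing that some dependence on the outcome space is unavoidable, and that it multiplies the rate of Proposition~\ref{prop:randomized}.

\begin{theorem}[The cost of determinism]\label{thm:lower}
There are universal constants $c,d_0>0$ with the following property. Let $\calY=\{0,1\}^d$ with $d\ge d_0$. Consider learners that, for every $P$, output a deterministic predictor with OI error at most $\eps$ with probability at least $2/3$.
\begin{enumerate}[label=(\roman*)]
\item For $\eps\le1/20$, there is a single test on a single context for which every such learner needs more than $\frac12\log_2d$ samples.
\item For $\eps\le1/100$ and $k\ge\eps^{-16}$, there is a family of at most $k$ tests on a finite context space for which every such learner needs at least $c\,\eps^{-2}\log k\,\log d$ samples.
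\end{enumerate}
\end{theorem}

For $\theta\subseteq[d]$, let $P_\theta$ make the coordinates in $\theta$ independent fair bits and set the others to zero.

\begin{lemma}[The one-context test]\label{lem:one-context}
For $d\ge d_0$ there is a test $a_0(p,y)$ with the following property. If $\theta$ is uniformly random and $p$ is computed from at most $\frac12\log_2d$ samples of $P_\theta$ and independent randomness, then with probability at least $0.95$,
\[
  |P_\theta\,a_0(p,\cdot)-p\,a_0(p,\cdot)|>1/20.
\]
\end{lemma}

\begin{proof}
For $I\subseteq[d]$, let $\OR_I(y)$ indicate that $y_i=1$ for some $i\in I$. Its mean under $P_\theta$ is zero if $I\cap\theta=\emptyset$, and at least $1/2$ otherwise. Let $I_p$ be the set of coordinates whose mean under $p$ is at most $0.05$. We define $a_0(p,\cdot)$ by three cases.

\emph{Case 1.} If some $I$ has $p\OR_I\in(0.05,0.45)$, use $\OR_I$. The discrepancy exceeds $0.05$ for every $\theta$.

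In the remaining cases, every coordinate outside $I_p$ has mean at least $0.45$ under $p$. Also $p\OR_{I_p}\le0.05$. Indeed, adding the elements of $I_p$ one at a time increases the mean of the OR by at most $0.05$ per step, so it cannot cross the interval $(0.05,0.45)$.

\emph{Case 2.} If $|I_p|<d/4$, use the average of the coordinates. Its mean under $p$ is at least $0.3375$. Its mean under $P_\theta$ is at most $0.275$ unless $|\theta|>0.55d$, which has probability at most $e^{-d/200}$.

\emph{Case 3.} Otherwise use $\OR_{I_p}$. The discrepancy is at least $0.45$ unless $I_p\cap\theta=\emptyset$. Given $s\le\frac12\log_2d$ samples, the events $\{i\in\theta\}$ are independent, and each has probability at least $1/(1+2^s)\ge1/(2\sqrt d)$. Hence $I_p\cap\theta=\emptyset$ has conditional probability at most $e^{-\sqrt d/8}$.

For large $d$, the two exceptional probabilities sum to at most $0.05$.
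\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) follows from Lemma~\ref{lem:one-context}. For (ii), we take many independent copies and choose tests that prevent their errors from canceling.

Let $g=\lfloor\frac12\log_2k\rfloor$, $H=\lfloor1/(5000\eps^2)\rfloor$ and $N=gH$. Let $X$ be uniform on $[g]\times[H]$. Give each context $x$ the outcome distribution $P_{\theta_x}$, with the $\theta_x$ independent and uniform.

Fix a four-wise independent family $\mathcal S$ of unbiased sign vectors in $\{\pm1\}^H$ with $|\mathcal S|\le(2H)^4\le\sqrt k$. Polynomials of degree at most three over a binary field with between $H$ and $2H$ elements provide one. For $\sigma\in\mathcal S$ and $\tau\in\{\pm1\}^g$, define a test that at context $(i,j)$ equals $a_0$ if $\tau_i\sigma_j=1$, and $1-a_0$ otherwise. There are at most $k$ such tests.

Given $h$, let $u_x=P_{\theta_x}a_0(h(x),\cdot)-h(x)\,a_0(h(x),\cdot)$, and write $u_i=(u_{ij})_{j\le H}$. For uniform $\sigma\in\mathcal S$, the variable $\langle\sigma,u_i\rangle$ has second moment $\|u_i\|_2^2$ and fourth moment at most $3\|u_i\|_2^4$. H\"older's inequality gives $\bbE|\langle\sigma,u_i\rangle|\ge\|u_i\|_2/\sqrt3\ge\|u_i\|_1/\sqrt{3H}$. Therefore
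\begin{equation}\label{eq:no-cancel}
  \OIErr_P(h;\calA)=\max_{\sigma\in\mathcal S}\frac1N\sum_{i=1}^g|\langle\sigma,u_i\rangle|\ge\frac1{N\sqrt{3H}}\sum_x|u_x|.
\end{equation}

Suppose the learner uses at most $N\log_2(d)/40$ samples. A fixed context $x$ appears more than $\frac12\log_2d$ times with probability at most $0.05$. The contexts in the sample, and the outcomes at other contexts, are independent of $\theta_x$. By Lemma~\ref{lem:one-context}, $|u_x|>1/20$ with probability at least $0.9$. By Markov's inequality, this holds for at least half of the contexts with probability at least $0.8$. On that event, \eqref{eq:no-cancel} exceeds $1/(40\sqrt{3H})>\eps$. Thus the learner fails with probability at least $0.8$ for some choice of the $\theta_x$. Since $N=\Omega(\eps^{-2}\log k)$, the theorem follows.
\end{proof}

\begin{remark}[Infinite outcome spaces]
Let $\calY$ be the countable set of finitely supported binary sequences, and let $\calX=\mathbb N$. At context $d\ge d_0$, let the test apply $a_0$ to the first $d$ coordinates of the outcome and to the corresponding marginal of the prediction. Part (i) applies for every $d$. Hence this one test admits no distribution-free sample bound for deterministic predictors.
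\end{remark}

\appendix

\section{Deferred proof for randomized predictors}\label{app:randomized}

\begin{proof}[Proof of Proposition~\ref{prop:randomized}]
We use the online-to-batch argument of \citet{gupta2022} and \citet{noarov2025}. Let $\Lambda\subseteq\Delta(\calY)$ be a finite $\eps/2$-net in total variation. Run exponential weights over the signed residuals $\pm r_a$, and let $r_t$ be their weighted average before example $t$.

Fix $x$. For each $\bar p\in\Delta(\calY)$, a nearest $p\in\Lambda$ satisfies $\bbE_{y\sim\bar p}\,r_t(x,p,y)\le\eps/2$. The minimax theorem therefore gives $Q_t(x)\in\Delta(\Lambda)$ with
\[
  \bbE_{p\sim Q_t(x)}\,r_t(x,p,y)\le\eps/2\qquad\text{for every }y\in\calY.
\]
On example $(X_t,Y_t)$, give each signed residual $r$ the gain $\bbE_{p\sim Q_t(X_t)}\,r(X_t,p,Y_t)\in[-1,1]$. After $T$ examples, the regret bound for exponential weights shows that every average gain is at most $\eps/2+O(\sqrt{\log(3k)/T})$.

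Output the predictor that draws $t$ uniformly from $[T]$ and then draws $p$ from $Q_t(x)$. Each $Q_t$ is fixed before example $t$. By Azuma's inequality and a union bound, with probability at least $0.99$, the population mean of every signed residual is within $O(\sqrt{\log(3k)/T})$ of its average gain. Taking $T=O(\eps^{-2}\log3k)$ completes the proof.
\end{proof}

\end{document}
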